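# Optimal accuracy exponents for multilinear Gromov-Wasserstein distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilinear Gromov-Wasserstein distances compare shapes modulo a matrix group, and one of them separates a molecule from its mirror image. In fixed dimension $d$ and for a concave cost, Soubrier, Woollard, Warren and Dao Duc approximate the squared distance within $\epsilon$ in time polynomial in the input size and $1/\epsilon$. We determine how small the exponent of $1/\epsilon$ can be made. We work in dimension $d\ge3$, with centered, bounded shapes whose covariance is bounded below. We allow any polynomial dependence on the input size, and we assume the Strong Exponential Time Hypothesis for the lower bounds. The optimal exponent is $(d^2-1)/2$ for the inner distance, and for the chiral distance throughout its concave range. It is only $d(d-1)/4$ for the non-concave determinant distance, and for the chiral distance with a small parameter. These values follow from general bounds in terms of the curvature of the cost. In dimension three, the concave chiral distance therefore has exponent $4$, while Procrustes alignment by grid search achieves $3/2$. The lower bounds hold for uniform point clouds. For the number of cuts in a certificate of optimality, they need no complexity assumption.

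## 1 Introduction

A distance between molecular shapes should ignore the position and orientation of a molecule and still detect its handedness. One solution is to center the shapes and align them over a closed group $H\subset O(d)$, such as $SO(d)$. This gives the *Procrustes-Wasserstein* distance
$$\mathrm{PW}_H(\mu,\nu)=\min_{g\in H}W_2(g_\sharp\mu,\nu).$$
Soubrier, Woollard, Warren and Dao Duc [1] proposed an alignment-free solution, modeled on the Gromov-Wasserstein distance [2]. To a multilinear $n$-form $m$ they associate
$$\mathrm{GW}_m(\mu,\nu)^2=\min_{\pi\in\Pi(\mu,\nu)}\int\big(m(\mathbf x)-m(\mathbf y)\big)^2\,d\pi^{\otimes n}.$$
The inner product gives the *inner* distance IGW, and the determinant gives the *determinant* distance DGW. Adding the two objectives with weights $t$ and $1-t$ gives the *chiral* distance $\mathrm{CGW}_t$.

The objective depends on the coupling only through a $d\times d$ matrix. The authors of [1] enclose the set of these matrices between two polytopes, extending a cutting-plane approach of Ryner, Kronqvist and Karlsson [3]. For a concave cost and non-degenerate bounded shapes with $N$ points, they reach accuracy $\epsilon$ in time
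$$O\Big(N^3\ln(N)\,\epsilon^{-(d^2-1)}+\epsilon^{-2(d^2-1)(\lfloor d^2/2\rfloor+1)}\Big)$$
[1, Theorem 3]. In dimension three the two exponents are $8$ and $80$. We ask what the smallest possible exponent is, and whether concavity or the absence of alignment helps to lower it.

Existing lower bounds concern other regimes. The Gromov-Wasserstein problem is NP-hard for general finite metric spaces [4, 5]. Fine-grained lower bounds are known for the Earth Mover's Distance under translation [6]. Neither gives the dependence on $\epsilon$ for the distances above in fixed dimension.

Two older ideas enter our proofs. The upper bound adapts Vavasis's grid over the non-convex directions of a quadratic program [7] (see also [8]). The lower bound starts from the recursive parametric shortest path graphs of Carstensen [9] and Mulmuley and Shah [10], as presented by Gajjar and Radhakrishnan [11]. We need these graphs to follow a prescribed curved hypersurface at nearly the finest possible resolution. We also need to realize them inside point clouds of fixed dimension.

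In Section 2 we bound the exponent from both sides by counting the directions in which the cost is curved unfavorably. Under the Strong Exponential Time Hypothesis (SETH), for $d\ge3$ and for centered bounded shapes with covariance bounded below, the bounds coincide for IGW, for DGW, and for CGW in two ranges of $t$. In dimension three we obtain:

| Distance | Cost | Exponent in [1] | Optimal exponent |
|---|---|---|---|
| IGW | concave | $80$ | $4$ |
| $\mathrm{CGW}_t$, concave range | concave | $80$ | $4$ |
| $\mathrm{CGW}_t$, small $t$ | non-concave | none | $3/2$ |
| DGW | non-concave | none | $3/2$ |

The concave costs are thus the more expensive ones. Under the same assumptions, no multilinear distance has a smaller exponent than a grid search over the orthogonal transformations that it ignores. Section 3 presents the construction of the hard shapes. Our lower bounds do not cover $d=2$.

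## 2 The accuracy exponent and the curvature of the cost

Proofs for this section are in Appendix A.

We fix $d$ and a finite family of multilinear forms $m_i$ on $\mathbb R^d$, of degrees $n_i\ge2$, with weights $t_i>0$. All coefficients and weights are rational. We assume that $m_1$ is *non-degenerate*: it has a slot in which inserting any nonzero vector leaves a nonzero form. Let $G$ be the group of linear maps preserving every $m_i$.

As in [1], write $\tilde\Sigma^\mu=\int xx^Td\mu$ and $\Sigma^\pi=\int xy^Td\pi$. For a form with coefficients $m_{i_1\dots i_n}$, set
$$Q_m(\Sigma)=\sum m_{i_1\dots i_n}m_{j_1\dots j_n}\Sigma_{i_1j_1}\cdots\Sigma_{i_nj_n},\qquad Q=\sum_it_iQ_{m_i}.$$
Expanding the square gives [1, Proposition 4]
$$\mathcal E(\pi):=\sum_it_i\int\big(m_i(\mathbf x)-m_i(\mathbf y)\big)^2d\pi^{\otimes n_i}=Q(\tilde\Sigma^\mu)+Q(\tilde\Sigma^\nu)-2Q(\Sigma^\pi).\tag{1}$$
Computing $\mathrm{GW}^2:=\min_\pi\mathcal E(\pi)$ therefore amounts to maximizing $Q$ over
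$$P_\Pi=\{\Sigma^\pi:\pi\in\Pi(\mu,\nu)\}.$$
The cost is called concave when $-Q$ is. For $\mathrm{CGW}_t$ we have $Q=t\|\Sigma\|_F^2+(1-t)\,d!\det\Sigma$. The endpoints $t=1$ and $t=0$ give IGW and DGW.

### 2.1 General upper and lower bounds

Our inputs are finitely supported measures with rational points and weights, of total bit length $\ell$. A *uniform cloud* is a measure $\frac1N\sum_{i=1}^N\delta_{x_i}$, with repetitions allowed.

**Definition 1.** The *accuracy exponent* $\mathfrak e(\mathcal C)$ of a class $\mathcal C$ of pairs $(\mu,\nu)$ is the infimum of the $\alpha\ge0$ with the following property. For some constant $c$, an algorithm computes $\mathrm{GW}^2$ within $\epsilon$ in time $O(\ell^c\epsilon^{-\alpha})$, for all pairs in $\mathcal C$ and all $\epsilon\in\{2^{-1},2^{-2},\dots\}$.

**Definition 2.** Restrict the Hessian $d^2Q(\Sigma)$ to the subspace $\ker dQ(\Sigma)$. We write $\kappa(\Sigma)$ for the number of positive eigenvalues of this restriction, and $\bar\kappa(\Sigma)$ for the number of non-negative ones.

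At a regular point, $\kappa$ counts the principal directions in which the level set of $Q$ bends toward the region of smaller values. In these directions the boundary of a convex set can follow the level set, and so carry many competing local optima.

**Theorem 1 (Upper bound).** *Let $d\ge2$, let $K\subset\mathbb R^{d\times d}$ be compact, and let $k=\max_K\bar\kappa$. Suppose that some maximizer of $Q$ on $P_\Pi$ lies in $K$. Then a coupling with $\mathcal E(\pi)\le\mathrm{GW}^2+\epsilon$ can be computed in time $\mathrm{poly}(\ell,\ln(1/\epsilon))\,\epsilon^{-k/2}$.*

SETH [12] states that for every $\xi>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\xi)n})$.

Let $\Sigma_*$ be symmetric positive definite, let $U$ be a neighborhood of $\Sigma_*$ in $\mathbb R^{d\times d}$, and let $R^2>\operatorname{tr}\Sigma_*$. We denote by $\mathcal C(U,R)$ the class of pairs of centered uniform clouds in the ball of radius $R$ such that $\tilde\Sigma^\mu$, $\tilde\Sigma^\nu$ and all maximizers of $Q$ on $P_\Pi$ lie in $U$.

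**Theorem 2 (Lower bound).** *Let $d\ge3$ and assume SETH. Then $\mathfrak e(\mathcal C(U,R))\ge\kappa(\Sigma_*)/2$.*

**Corollary 1.** *Let $d\ge3$ and assume SETH. If $\kappa(\Sigma_*)=\bar\kappa(\Sigma_*)$, then $\mathfrak e(\mathcal C(U,R))=\kappa(\Sigma_*)/2$ for all sufficiently small $U$.*

### 2.2 Exponents of the inner, determinant and chiral distances

Fix $R$ and $\lambda$ with $0<d\lambda<R^2$. Let $\mathcal S(R,\lambda)$ be the class of pairs of centered measures in the ball of radius $R$ whose second-moment matrices are at least $\lambda I_d$. This is Assumption 1 of [1] for centered shapes.

**Theorem 3.** *Let $d\ge3$, assume SETH, and write $\mathfrak e=\mathfrak e(\mathcal S(R,\lambda))$.*

1. *For DGW, $\mathfrak e=d(d-1)/4$.*
2. *For $m(x,y)=x^TJy$, with $J$ orthogonal and $J^T=\pm J$, we have $\mathfrak e=(d^2+(\operatorname{tr}J)^2-2)/4$. In particular, $\mathfrak e=(d^2-1)/2$ for IGW, and $\mathfrak e=(d^2-2)/4$ for the standard symplectic form.*
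3. *For $\mathrm{CGW}_t$, we have $\mathfrak e=(d^2-1)/2$ whenever $2t>(1-t)\,d!\,\lambda^{d-2}$. This includes every $t$ for which the cost is concave on $\{\|\Sigma\|_F\le R^2\}$.*
4. *There is $t_0=t_0(d,R,\lambda)>0$ such that $\mathrm{CGW}_t$ has $\mathfrak e=d(d-1)/4$ for $t<t_0$.*

*The upper bounds are unconditional, and the lower bounds hold for uniform clouds.*

For $d=3$, the condition in item 3 reads $t>3\lambda/(1+3\lambda)$. It covers the whole range $t\ge2\sqrt3R^2/(1+2\sqrt3R^2)$ used in [1].

**Example 1.** For $\mathrm{CGW}_t$ and $\Sigma_*=\sigma I_d$ with $\sigma>0$, the subspace $\ker dQ$ consists of the traceless matrices. On this subspace,
$$d^2Q(\sigma I_d)[Y,Y]=2t\|Y\|_F^2-(1-t)\,d!\,\sigma^{d-2}\operatorname{tr}(Y^2).\tag{2}$$
This form is always positive on antisymmetric matrices. On symmetric ones it has the sign of $2t-(1-t)d!\sigma^{d-2}$. The local exponent of Corollary 1 therefore jumps from $d(d-1)/4$ to $(d^2-1)/2$ exactly where this quantity changes sign.

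The symmetries of the forms always contribute to $\kappa$.

**Lemma 1.** *If $\Sigma$ is symmetric positive definite, then so is $\nabla Q(\Sigma)$. Moreover, $\kappa(\sigma I_d)\ge\dim(G\cap O(d))$ for every $\sigma>0$.*

**Corollary 2.** *Let $d\ge3$ and $H=G\cap O(d)$. Under SETH, every family of forms as above has $\mathfrak e(\mathcal S(R,\lambda))\ge\frac12\dim H$. On the same class, $\mathrm{PW}_H^2$ can be computed within $\epsilon$ by solving $O(\epsilon^{-\frac12\dim H})$ optimal transport problems.*

**Remark.** Moving each point by at most $\varsigma$ changes (1) by $O(\varsigma)$. A tiny mean-zero perturbation therefore makes the points of our hard clouds distinct. Also, $\mathrm{GW}^2$ is bounded on $\mathcal S(R,\lambda)$, so the lower bounds apply to relative error as well.

### 2.3 An unconditional bound for sandwich algorithms

Algorithm 2 of [1] adds one half-space per iteration to an outer approximation of $P_\Pi$. It stops when this approximation certifies the optimum. The next result limits every algorithm of this kind, whatever its rule for choosing cuts.

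**Theorem 4.** *Let $d\ge3$, $0<\alpha<\kappa(\Sigma_*)/2$ and $\xi>0$. For arbitrarily small $\epsilon$, the class $\mathcal C(U,R)$ contains a pair with at most $\epsilon^{-\xi}$ points and the following property. If $P^+\supset P_\Pi$ is an intersection of half-spaces and*
$$\sup_{P^+}Q\le\max_{P_\Pi}Q+\epsilon,$$
*then there are at least $\epsilon^{-\alpha}$ half-spaces.*

For IGW and concave CGW, the exponent $d^2-1$ in the iteration bound of [1] can thus at best be halved. The same barrier is classical for approximating a Euclidean ball by polytopes [13]. Here it is reached by clouds with very few points compared with $1/\epsilon$.

## 3 Constructing hard shapes

Proofs for this section are in Appendix B.

A *network* is a finite directed acyclic graph, possibly with parallel arcs, that has a source and a sink. Its arcs carry labels in a vector space. A *path* runs from source to sink, and its label is the sum of the labels of its arcs. The *size* of a network is its number of vertices and arcs.

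The construction has three steps.

(i) [Section 3.1] We build a small network whose path labels include a very large number of tangent lines to a parabola.

(ii) [Section 3.2] We deform the parabola into a polynomial hypersurface. We keep only the tangent planes that encode satisfying assignments of a formula.

(iii) [Section 3.3] We draw the network in $\mathbb R^d$, so that its path labels form the part of $P_\Pi$ on which $Q$ is maximized.

### 3.1 Tangent lines of a parabola

Fix an integer $L\ge1$. For an integer $b\ge1$, put
$$B=2^b,\qquad A=32\cdot4^LLB,\qquad\eta_l=A^{-l},\qquad S=\Big\{\sum_{l=1}^Lx_l\eta_l:\ x_l\in\{0,\dots,B-1\}\Big\}.$$
We call $x_l$ the digit of *level* $l$. Asymptotic notation in Sections 3.1 and 3.2 refers to $b\to\infty$ with the other parameters fixed.

**Lemma 2.** *There is a network of size $O(B^2)$, labeled by affine functions of $\theta\in\mathbb R$, whose paths have $O(1)$ arcs and whose arc labels have coefficients in $[-1,1]$. For each level, some arcs are marked with a digit, and every path uses exactly one marked arc of that level. Let $F_P$ be the label of a path $P$, and let $X(P)\in S$ be the number given by its marked digits. Then:*

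1. *$F_P(\theta)\le\theta^2-16^{-L-1}(\theta-X(P))^2$ for all $P$ and $\theta$.*
2. *Every $X\in S$ equals $X(P)$ for a path with $F_P(\theta)=\theta^2-(\theta-X)^2$.*

The recursion is that of [9, 10]. Its tangency points here have resolution of order $B^{-L}$, the best possible for $B^L$ points. In addition, the first inequality controls all paths at all values of $\theta$.

### 3.2 Tangent planes of a polynomial

Fix integers $\kappa,r,k\ge1$, a radius $\Theta\ge\sqrt\kappa$, and a form $q(\theta)=\sum_{a=1}^\kappa\beta_a\theta_a^2$ with rational $\beta_a>0$. A point of $S^\kappa$ is described by $n=\kappa Lb$ bits. For a function $h$, write
$$h_X(\theta)=h(X)+\langle\nabla h(X),\theta-X\rangle.$$

**Proposition 1.** *Let $0<\delta\le B^{-4}$ and $\gamma=B^{-2L-1}$. Let $p$ be a polynomial of degree at most $r$ without constant or linear terms, whose coefficients are $O(\delta)$ and are rationals of $O(b)$ bits. Put $h=q+p$. Let $\varphi$ be a $k$-CNF formula on the $n$ bits, without empty clauses.*

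*For large $b$, one can compute in time $O(B^4)$ a network of size at most $B^3$, labeled by affine functions on $\mathbb R^\kappa$, with the following properties.*

1. *The coefficients of all arc and path labels have $O(b)$ bits. They are bounded by a constant $C_0$ depending only on $L$ and $q$.*
2. *Every path satisfies $F_P\le h$ on $\{|\theta|\le\Theta\}$. If $\varphi$ is unsatisfiable, then $F_P\le h-\gamma$ there.*
3. *If $X\in S^\kappa$ satisfies $\varphi$, then $h_X$ is the label of a path.*

### 3.3 Realizing a network by two point clouds

An *anchor* is a centered, finitely supported, rational probability measure with pairwise distinct weights, whose support spans $\mathbb R^d$ and does not contain $0$.

**Proposition 2.** *Let $d\ge3$, let $\mu_0$ be an anchor, and put $\Sigma_0=\tilde\Sigma^{\mu_0}$ and $c_1=11n_1+20$. Let $s$ be a sufficiently large integer. Consider a network of size at most $s$, with at least one path, whose arcs are labeled by rational $d\times d$ matrices of norm at most $s^{-c_1}$. Denote its path labels by $\Lambda_P$.*

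*In time polynomial in $s$ and the bit length of the labels, one can compute two centered uniform clouds with $N\le s^{c_1}$ points such that*
$$\mathcal Z=\Sigma_0+\operatorname{conv}\{\Lambda_P\}$$
*is contained in $P_\Pi$ and contains every maximizer of $Q$ on $P_\Pi$. As $s\to\infty$, both second-moment matrices tend to $\Sigma_0$, and both supports approach $\operatorname{supp}\mu_0\cup\{0\}$.*

The graph and its small labels are arbitrary. The main difficulty is that a path drawn in space contributes its own oriented area to $\Sigma^\pi$. With three dimensions available, we can draw the graph so that this contribution is the same for every path.

## 4 Conclusion and discussion

For $d\ge3$ and under SETH, the cost of accuracy for the distances of [1] is governed by the curvature of the level sets of $Q$. Choosing $t$ large enough to make CGW concave allows vertex enumeration, but it raises the exponent to $(d^2-1)/2$. The determinant distance attains the exponent of a grid search over $SO(d)$.

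These are worst-case statements. Our algorithm uses the ellipsoid method, and we make no claim about its practical speed.

Two cases remain open. The first is the plane, where our drawing is not available. The second is the exact exponent of $\mathrm{CGW}_t$ on the whole class $\mathcal S(R,\lambda)$ for $t$ between the two ranges of Theorem 3. The proof below shows that it lies between $d(d-1)/4$ and $(d^2-1)/2$.

## Notation

- $|\cdot|$ is the Euclidean norm. Matrices carry the Frobenius inner product and norm.
- $\mathbf e_j$ is the $j$-th coordinate vector, and $\mathbf 1$ is the all-ones vector.
- $X_{\le l}$ is obtained from $X\in S^\kappa$ by setting all digits of level greater than $l$ to zero.

## A Proofs of Section 2

### Proof of Lemma 1

Let $X_1,\dots,X_n$ be independent centered Gaussian vectors with covariance $\Sigma$. The definition of $Q_m$ gives
$$u^T\nabla Q_m(\Sigma)v=\sum_{j=1}^n\mathbb E\big[m(X_1,\dots,u,\dots,X_n)\,m(X_1,\dots,v,\dots,X_n)\big],$$
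where $u$ and $v$ occupy slot $j$. This bilinear form is symmetric and positive semidefinite. It is positive definite when $m$ is non-degenerate. Summing over the family proves the first claim.

Let $M=\nabla Q(\sigma I_d)$, and let $Y\ne0$ belong to the Lie algebra of $G\cap O(d)$. Since $Q(g\Sigma)=Q(\Sigma)$ for $g\in G$, the function $u\mapsto Q(\sigma e^{uY})$ is constant. Its first two derivatives at $0$ give $\langle M,Y\rangle=0$ and
$$\sigma\,d^2Q(\sigma I_d)[Y,Y]=-\langle M,Y^2\rangle=\operatorname{tr}(YMY^T)>0.\qquad\square$$

### Proof of Theorem 1

Fix $\Sigma_1\in K$, and let $g=dQ(\Sigma_1)$. By the definition of $\bar\kappa$, there is a linear map $Z_0:\mathbb R^{d\times d}\to\mathbb R^k$ such that $d^2Q(\Sigma_1)$ is negative definite on $\ker g\cap\ker Z_0$. By compactness of the unit sphere, the form
$$d^2Q(\Sigma_1)-2Cg^2-2C|Z_0\,\cdot|^2$$
is negative definite for a large integer $C$.

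Put $Z=\sqrt CZ_0$, $u_1=Q(\Sigma_1)$ and $\phi(u)=u-C(u-u_1)^2$. The form above is the Hessian of $\phi\circ Q-|Z\cdot|^2$ at $\Sigma_1$. After a small perturbation, $Z$ and $u_1$ are rational. There is then a rational box $\mathcal W$, with $\Sigma_1$ in its interior, on which $\phi\circ Q-|Z\cdot|^2$ is concave and $\phi'(Q)\ge\frac12$. Finitely many such boxes cover $K$, and they do not depend on the input.

For each box, choose a rational grid of $O(\epsilon^{-k/2})$ points $w$ such that every point of $Z(\mathcal W)$ is within $\sqrt{\epsilon/8}$ of the grid. The polynomial
$$\Psi_w(\Sigma)=\phi(Q(\Sigma))-|Z\Sigma-w|^2$$
is concave on $\mathcal W$. We maximize $\Psi_w(\Sigma^\pi)$ within $\epsilon/8$ over the rational polytope $\{\pi\in\Pi(\mu,\nu):\Sigma^\pi\in\mathcal W\}$, if it is nonempty. The ellipsoid method does this in time $\mathrm{poly}(\ell,\ln(1/\epsilon))$ [14]. We return the coupling with the largest value of $Q$.

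Let $\Sigma^{\mathrm{opt}}\in\mathcal W$ be a maximizer of $Q$ on $P_\Pi$, and let $w$ be a grid point nearest to $Z\Sigma^{\mathrm{opt}}$. The coupling found for $w$ satisfies
$$\phi(Q(\Sigma^\pi))\ge\Psi_w(\Sigma^{\mathrm{opt}})-\epsilon/8\ge\phi(Q(\Sigma^{\mathrm{opt}}))-\epsilon/4.$$
Hence $Q(\Sigma^\pi)\ge Q(\Sigma^{\mathrm{opt}})-\epsilon/2$, and (1) concludes the proof. $\square$

### Proof of Theorem 2

Write $\kappa=\kappa(\Sigma_*)$. We may assume $\kappa\ge1$.

*The anchor.* Let $(\sigma_i,u_i)$ be the eigenvalues and orthonormal eigenvectors of $\Sigma_*$. The uniform measure on the $2^d$ points $\sum_i\pm\sqrt{\sigma_i}u_i$ has second-moment matrix $\Sigma_*$, and it lies in the open ball of radius $R$. Perturb its points and weights to rational values, with distinct weights, and recenter it. This gives an anchor $\mu_0$ in the open ball, with $\Sigma_0=\tilde\Sigma^{\mu_0}$ in the interior of $U$. Since $dQ(\Sigma_*)\ne0$ by Lemma 1, a small perturbation also ensures $\kappa(\Sigma_0)\ge\kappa$.

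*The level set.* Choose rational matrices $V_1,\dots,V_\kappa\in\ker dQ(\Sigma_0)$ on which $d^2Q(\Sigma_0)$ is diagonal with positive entries. Choose a rational $W$ with $dQ(\Sigma_0)[W]=1$. For $y\in\mathbb R^\kappa$ and $z\in\mathbb R$, set
$$\Phi(y,z)=Q\Big(\Sigma_0+\sum_ay_aV_a-zW\Big)-Q(\Sigma_0).$$
Near the origin, the zero set of $\Phi$ is the graph of an analytic function
$$f(y)=\sum_a\frac{y_a^2}{4\beta_a}+O(|y|^3),$$
with rational $\beta_a>0$. Since $\partial_z\Phi(0,0)=-1$, near the origin we have
$$\Phi(y,z)=\chi\cdot(f(y)-z)\quad\text{for some }\chi=\chi(y,z)\in[\tfrac12,2].\tag{3}$$

Restrict $f$ to a small ball on which it is strongly convex, and let $f^*$ be its Legendre transform. Then $f^*$ is analytic near $0$, with leading term $q(\theta)=\sum_a\beta_a\theta_a^2$. Its Taylor coefficients are rational, by the formal implicit and inverse function theorems over $\mathbb Q$.

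*The instance.* Fix $L$ and a clause width $k$. Given a $k$-CNF formula $\varphi$, add fewer than $\kappa L$ dummy variables so that it has $n=\kappa Lb$ variables. With $B=2^b$, set
$$\delta=B^{-3c_1-1},\qquad\gamma=B^{-2L-1},\qquad r=2L+2,\qquad\epsilon=\delta^2\gamma/4.$$
Let $h=q+p$ be the Taylor polynomial of degree $r$ of $\theta\mapsto\delta^{-2}f^*(\delta\theta)$. The coefficients of $p$ are $O(\delta)$. On bounded sets the remainder is $O(\delta^{r-1})=o(\gamma)$.

To an affine function $F(\theta)=\langle y,\theta\rangle-z$, associate the matrix
$$\Lambda(F)=\delta\sum_ay_aV_a-\delta^2zW.$$
Suppose that the coefficients of $F$ are bounded by $C_0+1$. Then $|\nabla f(\delta y)|\le\delta\Theta$ for a constant $\Theta\ge\sqrt\kappa$. The Fenchel-Young inequality is an equality at $\nabla f(\delta y)$, so
$$f(\delta y)-\delta^2z=\delta^2\max_{|\theta|\le\Theta}\big(F(\theta)-\delta^{-2}f^*(\delta\theta)\big).$$
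Together with (3), this gives
$$Q(\Sigma_0+\Lambda(F))-Q(\Sigma_0)=\chi\,\delta^2\Big(\max_{|\theta|\le\Theta}(F-h)+o(\gamma)\Big),\qquad\chi\in[\tfrac12,2].\tag{4}$$

Take the network of Proposition 1 and replace each arc label $F$ by $\Lambda(F)$. If it has no path, then $\varphi$ is unsatisfiable and we stop. Otherwise its labels have norm $O(\delta)$, so Proposition 2 applies with $s=B^3$. For large $b$, the resulting pair belongs to $\mathcal C(U,R)$.

*The gap.* The bounds in Proposition 1 pass to convex combinations of path labels. By (4) and Proposition 2,
$$\max_{P_\Pi}Q-Q(\Sigma_0)\ \begin{cases}=o(\delta^2\gamma)&\text{if }\varphi\text{ is satisfiable},\\ \le-(\frac12-o(1))\,\delta^2\gamma&\text{otherwise}.\end{cases}\tag{5}$$
By (1), computing $\mathrm{GW}^2$ within $\epsilon$ decides which case holds.

*The running time.* Suppose that an algorithm runs in time $O(\ell^c\epsilon^{-\alpha})$ with $\alpha<\kappa/2$. The instance is built in time $O(B^{C_1})$, where $C_1$ does not depend on $L$ or $k$. Also, $\epsilon^{-1}=4B^{2L+6c_1+3}$. We therefore decide $\varphi$ in time
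$$O(B^{2\alpha L+C_2})=O\big(2^{n(2\alpha L+C_2)/(\kappa L)}\big),$$
with $C_2$ independent of $L$ and $k$. Choose $L$ such that $(2\alpha L+C_2)/(\kappa L)<1$. This choice works for every $k$, which contradicts SETH. $\square$

### Proof of Corollary 1

By Lemma 1, $dQ(\Sigma_*)\ne0$. The restricted Hessian is non-degenerate at $\Sigma_*$, so $\bar\kappa$ is constant on a compact neighborhood of $\Sigma_*$. Apply Theorems 1 and 2. $\square$

### Proof of Theorem 3

We first locate the maximizers. For a pair in $\mathcal S(R,\lambda)$, put
$$r_0=\lambda^2/R^2,\qquad Y=r_0(\tilde\Sigma^\mu)^{-1}(\tilde\Sigma^\nu)^{-1}.$$
The operator norm of $Y$ is at most $R^{-2}$, and both measures are centered. Hence $(1+x^TYy)\,d\mu\,d\nu$ is a coupling. Its cross second-moment matrix is $r_0I_d$. All maximizers therefore lie in the compact set
$$K=\{\Sigma:\ \|\Sigma\|_F\le R^2,\ Q(\Sigma)\ge Q(r_0I_d)\},$$
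on which $Q>0$.

For the lower bounds, take $\Sigma_*=\sigma I_d$ with $\lambda<\sigma<R^2/d$. For small $U$ we have $\mathcal C(U,R)\subset\mathcal S(R,\lambda)$. Theorems 1 and 2 then give
$$\tfrac12\kappa(\sigma I_d)\le\mathfrak e\le\tfrac12\max_K\bar\kappa.\tag{6}$$

*Item 1.* Let $\det\Sigma>0$. The kernel of $d\det(\Sigma)$ consists of the matrices $\Sigma Y$ with $\operatorname{tr}Y=0$. On it, the Hessian equals $-\det(\Sigma)\operatorname{tr}(Y^2)$. This is positive definite on antisymmetric $Y$ and negative definite on symmetric $Y$. Thus $\kappa=\bar\kappa=d(d-1)/2$.

*Item 2.* Here $Q(\Sigma)=\langle\Sigma,J\Sigma J^T\rangle$. The map $\Sigma\mapsto J\Sigma J^T$ is an orthogonal involution with trace $(\operatorname{tr}J)^2$. So $Q$ is a non-degenerate quadratic form with $(d^2+(\operatorname{tr}J)^2)/2$ positive eigenvalues. When $Q(\Sigma)>0$, the subspace $\ker dQ(\Sigma)$ is the $Q$-orthogonal complement of $\Sigma$. It is non-degenerate and has exactly one positive direction fewer.

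*Item 3.* We show that $\bar\kappa\le d^2-1$ on $K$ for every $t\in(0,1)$. This is clear where $dQ\ne0$. At a nonzero critical point, write $Q(u\Sigma)=Cu^2+C'u^d$ with $C>0$. Criticality gives $2C+dC'=0$. The second derivative at $u=1$ is then $-2C(d-2)<0$, which proves the claim.

Under the stated condition on $t$, formula (2) gives $\kappa(\sigma I_d)=d^2-1$ for $\sigma$ slightly larger than $\lambda$. Concavity at $\sigma I_d$ forces $2t\ge(1-t)d!\sigma^{d-2}$, which implies the stated condition.

*Item 4.* On $K$ we have
$$\det\Sigma\ge r_0^d-\frac{tR^4}{(1-t)d!}.$$
For small $t$, the set $K$ thus lies in the fixed compact set $\{\|\Sigma\|_F\le R^2,\ \det\Sigma\ge r_0^d/2\}$. On this set the gradient of $\det$ does not vanish, and its restricted Hessian is non-degenerate by item 1. As $t\to0$, $Q$ converges there to $d!\det$ in $C^2$. Hence $\bar\kappa=d(d-1)/2$ on $K$ for small $t$. Finally, (2) gives $\kappa(\sigma I_d)\ge d(d-1)/2$ for every $t$. $\square$

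### Proof of Corollary 2

The lower bound follows from (6) and Lemma 1.

Computing $\mathrm{PW}_H^2$ amounts to maximizing $\operatorname{tr}(g\Sigma^\pi)$ over $g\in H$ and $\pi\in\Pi(\mu,\nu)$. Let $(g_0,\pi_0)$ be optimal. The smooth function $g\mapsto\operatorname{tr}(g\Sigma^{\pi_0})$ has a maximum on $H$ at $g_0$, and its second derivatives are $O(R^2)$. Replacing $g_0$ by a point at distance $O(\sqrt\epsilon)$ therefore loses $O(\epsilon)$. It suffices to solve one transport problem at each point of an $O(\sqrt\epsilon)$-net of $H$. $\square$

### Proof of Theorem 4

Use the instance from the proof of Theorem 2, with the formula that has no clauses. Identify an affine function $F$ with the matrix $\Sigma_0+\Lambda(F)$. Then $h_X\in P_\Pi$ for every $X\in S^\kappa$.

By (4) and (5), the value of $Q$ at $h_X+\gamma$ exceeds $\max_{P_\Pi}Q+\epsilon$. So one of the half-spaces contains $h_X$ and excludes $h_X+\gamma$. Its defining linear functional is positive on the constant function $1$. On affine functions, this half-space therefore has the form $\{F:F(\theta)\le C\}$ for some $\theta\in\mathbb R^\kappa$. It contains every $h_{X'}$, so
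$$h_{X'}(\theta)-h_X(\theta)<\gamma\le\eta_L^2\qquad\text{for all }X'\in S^\kappa.$$

Suppose that all digits of level $L$ in $X$ lie in $\{1,\dots,B-2\}$. Then $X'=X\pm\eta_L\mathbf e_a$ belongs to $S^\kappa$, and
$$h_{X'}(\theta)-h_X(\theta)=\pm2\beta_a\eta_L(\theta_a-X_a)+O(\delta\eta_L|\theta-X|)+O(\eta_L^2).$$
Choosing the largest coordinate of $\theta-X$ and its sign gives $|\theta-X|=O(\eta_L)$.

Since $S^\kappa\subset\eta_L\mathbb Z^\kappa$, each half-space excludes $O(1)$ of these points. There are $(1-o(1))B^{\kappa L}$ of them, so at least a constant times $B^{\kappa L}$ half-spaces are needed. Finally, $\epsilon^{-1}=4B^{2L+6c_1+3}$ and $N\le B^{3c_1}$. Take $L$ large, and then let $b\to\infty$. $\square$

## B Proofs of Section 3

### Proof of Lemma 2

For $0\le l\le L$ and rational $a$ with $|a|\le4\eta_{l+1}$, we construct a layered graph $\mathcal G_l(a)$. Its inputs and its outputs are indexed by $\{0,\dots,LB\}$. An input-output path $P$ has marked digits of levels $1,\dots,l$, which define $X(P)$. We write $\mathrm{ds}(X)$ for the sum of the digits of $X$, and put $E_P(\theta)=\theta^2-F_P(\theta)$.

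Some paths will be called *regular*. With $\rho_l=16^{-l-1}$, we maintain three properties.

- **(a)** A regular path from input $j$ ends at output $j+\mathrm{ds}(X(P))$, and $E_P=(\theta-X(P)-aj)^2$.
- **(b)** If $X$ has $l$ digits and $j+\mathrm{ds}(X)\le LB$, then some regular path from input $j$ has $X(P)=X$.
- **(c)** Every other path satisfies $E_P\ge\rho_l\big((\theta-X(P))^2+\eta_l^2\big)$.

The graph $\mathcal G_0(a)$ joins input $j$ to output $j$ by an arc with label $2aj\theta-a^2j^2$. All its paths are regular.

For $l\ge1$, put $a_1=2a-2\eta_l$ and $a_2=2\eta_l$. Both have absolute value at most $4\eta_l$. We concatenate four pieces:

1. $\mathcal G_{l-1}(a_1)$, with labels multiplied by $\frac14$;
2. the same graph with all arcs reversed, entered at its outputs, with labels multiplied by $\frac14$;
3. a layer with an arc $j\to j+x$ whenever $0\le x<B$ and $j+x\le LB$, carrying the constant label $v^2$, where $v=\frac12(a_1j-a_2(j+x))$;
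4. $\mathcal G_{l-1}(a_2)$, with labels multiplied by $\frac12$.

The arcs of piece 3 are marked with the digit $x$ of level $l$. The marks of the earlier levels are those of piece 4.

A path consists of a middle arc and three subpaths $P_1,P_2,P_3$, where $P_2$ is traversed backward. Writing $X_i=X(P_i)$, we have
$$X(P)=X_3+x\eta_l,\qquad E_P=\tfrac14E_{P_1}+\tfrac14E_{P_2}+\tfrac12E_{P_3}-v^2.$$
We call $P$ regular if all three subpaths are regular and $X_1=X_2=X_3$.

Let $P$ be regular, with input $j$. Then $P_1$ and $P_2$ have the same output and the same digit sum, so they have the same input. The middle arc therefore starts at $j$. With $u=\theta-X_3$, we get
$$E_P=\tfrac12(u-a_1j)^2+\tfrac12\big(u-a_2(j+x)\big)^2-v^2=(u-aj-x\eta_l)^2.$$
This proves (a). Property (b) follows by induction.

For (c), put $\eta=\eta_{l-1}$, $\rho=\rho_{l-1}$ and $\Delta=4LB\eta_l$. The number $\Delta$ bounds $|v|$ and all the shifts $|a_ij|$. A regular subpath satisfies
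$$E_{P_i}\ge\tfrac12(\theta-X_i)^2-\Delta^2.$$
Let $\iota$ be the number of subpaths that are not regular. By induction,
$$E_P\ge\frac\rho4\Big(\sum_{i=1}^3(\theta-X_i)^2+\iota\eta^2\Big)-2\Delta^2.$$
If $P$ is not regular, then either $\iota\ge1$, or two of the $X_i$ are distinct multiples of $\eta$. In both cases the bracket is at least $\eta^2/2$. It is also at least $(\theta-X_3)^2$. The choice of $A$ gives $2\Delta^2\le\rho\eta^2/32$. Hence
$$E_P\ge\frac\rho{16}\Big(2(\theta-X_3)^2+\frac{\eta^2}2\Big)\ge\rho_l\big((\theta-X(P))^2+\eta_l^2\big).$$
The last step uses $(2B^2+1)\eta_l^2\le\eta^2/2$.

To finish, take $\mathcal G_L(0)$ with input $0$ as the source, and join all outputs to a sink by arcs with label zero. Both claims follow from (a), (b) and (c). The size is $O(3^LLB^2)$, paths have $O(3^L)$ arcs, and all coefficients lie in $[-1,1]$. $\square$

### Proof of Proposition 1

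Concatenate $\kappa$ copies of the network of Lemma 2. The $a$-th copy acts on $\theta_a$, and its labels are multiplied by $\beta_a$. The resulting network $\mathcal N$ satisfies
$$F_P(\theta)\le q(\theta)-c|\theta-X(P)|^2,\qquad X(P)\in S^\kappa,\tag{7}$$
for a constant $c>0$. For every $X\in S^\kappa$, it has a path with $X(P)=X$ and $F_P=q_X$.

We can prescribe chosen bits of $X(P)$ by deleting marked arcs. We can also add any linear function of the digits to the path label by changing the labels of marked arcs.

*Decomposing the tangent planes of $p$.* Since $p_0=0$, we can write
$$p_X=\sum_{l=1}^L\big(p_{X_{\le l}}-p_{X_{\le l-1}}\big).$$
The $l$-th term has the form $R_l+\langle V_l,\theta-X_{\le l}\rangle$. By Taylor's formula,
$$R_l=O(\delta B^2\eta_l^2),\qquad |V_l|=O(\delta B\eta_l).$$
Both $R_l$ and $V_l$ are polynomials of degree at most $r$ in the bits of levels at most $l$. Expand them into multilinear monomials. By Möbius inversion, each coefficient is at most $2^r$ times the supremum over the Boolean cube. We obtain
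$$p_X(\theta)=\sum_i\psi_i(X,\theta),\qquad\psi_i(X,\theta)=\chi_i(X)\big(u_i+\langle v_i,\theta-X_{\le l_i}\rangle\big),\tag{8}$$
with at most $L(n+1)^r$ terms. Here $\chi_i$ is a product of at most $r$ bits of levels at most $l_i$, and
$$u_i=O(\delta B^2\eta_{l_i}^2),\qquad|v_i|=O(\delta B\eta_{l_i}).$$

*The network.* We concatenate one block for each term of (8) and one block for each distinct clause of $\varphi$. We include at least one block, adding a zero term if needed. The number $T$ of blocks is polynomial in $n$, so $T=B^{o(1)}$. Each block is a parallel union of copies of $\mathcal N$, with labels divided by $T$.

- The block of a term $\psi_i$ has one copy for each assignment of the bits in $\chi_i$, with those bits prescribed. In the copy where $\chi_i=1$, we add $u_i+\langle v_i,\theta-X_{\le l_i}\rangle$, using one extra arc and the marked arcs.
- The block of a clause has one copy for each of its literals, with that literal forced to be true. For these blocks we set $\psi_i=0$.

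The size is $B^{2+o(1)}$, and the bounds on the running time and in item 1 follow from the construction.

A path consists of subpaths $P_1,\dots,P_T$ of $\mathcal N$. With $X_i=X(P_i)$, its label is
$$F=\frac1T\sum_iF_{P_i}+\sum_i\psi_i(X_i,\cdot).$$
If $X$ satisfies $\varphi$, we can take $X_i=X$ and $F_{P_i}=q_X$ in every block. Then $F=h_X$, which proves item 3.

*Arbitrary paths.* Fix $|\theta|\le\Theta$, and put $D_i=|\theta-X_i|$. Let $X^*$ be one of the $X_i$ that is nearest to $\theta$.

If $X_i$ and $X^*$ agree in all digits of level at most $l_i$, then $\psi_i(X_i,\theta)=\psi_i(X^*,\theta)$.

Otherwise $|X_i-X^*|\ge\eta_{l_i}/2$, because the digits of level greater than $l$ contribute at most $\eta_l/2$ to a coordinate. Hence $D_i\ge\eta_{l_i}/4$. For $X\in\{X_i,X^*\}$, it follows that $|\theta-X_{\le l_i}|=O(D_i)$, and so $\psi_i(X,\theta)=O(\delta B^2D_i^2)$.

In addition, $p_{X^*}(\theta)\le p(\theta)+O(\delta|\theta-X^*|^2)$. Combining these estimates with (7) and (8), we get for large $b$
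$$F(\theta)\le h(\theta)-\Big(\frac cT-O(\delta B^2)\Big)\sum_iD_i^2\le h(\theta)-\frac c{2T}\sum_iD_i^2.$$
In particular $F(\theta)\le h(\theta)$.

If $\varphi$ is unsatisfiable, the $X_i$ cannot all be equal, since each clause is satisfied by the point of its own block. Then $\sum_iD_i^2\ge\eta_L^2/2$. For large $b$ we have $c\eta_L^2/(4T)\ge\gamma$, which proves item 2. $\square$

### Proof of Proposition 2

Implied constants in this proof depend only on the forms and on $\mu_0$. Put $M=\nabla Q(\Sigma_0)$. By Lemma 1, it is symmetric positive definite.

**Step 1: drawing the network in the grid.** Delete everything that lies on no path. Number the vertices $1,\dots,V$ in topological order, so that the source is $1$ and the sink is $V$. Number the arcs $1,\dots,E$ in order of their tails. All arcs entering a vertex then precede all arcs leaving it.

Write a point of $\mathbb Z^d$ as $(\tau,\zeta)\in\mathbb Z\times\mathbb Z^{d-1}$, and call $\tau$ its time. In $\mathbb Z^{d-1}$, consider the tree $\mathcal T$ formed by the non-negative coordinate half-axes and the pendant edges from $v\mathbf e_1$ to
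$$b_v=v\mathbf e_1+\mathbf e_2,\qquad1\le v\le V.$$
This is where $d\ge3$ is used. The points $b_v$ are leaves of $\mathcal T$.

Put $\tau_*=d(E+1)$. We represent vertex $v$ by the directed grid line from $(0,b_v)$ to $(\tau_*,b_v)$.

For the $i$-th arc, going from $u$ to $v$, put $\tau=di$ and $\tau'=\tau+d-1$. The vector
$$c=\tau'b_v-\tau b_u+(v-u)\mathbf 1$$
has positive integer entries. We represent the arc by a directed grid route from $(\tau,b_u)$ to $(\tau',b_v)$, as follows. For $j=1,\dots,d-1$, move at constant time along the geodesic of $\mathcal T$ to $c_j\mathbf e_j$, and then advance one unit in time. At time $\tau'$, move along the geodesic to $b_v$.

The routes are simple and occupy disjoint time intervals. Each meets the vertex lines only at its endpoints, and contains an edge in each of the $d$ coordinate directions.

We have obtained an acyclic directed grid graph $\mathcal D$, with coordinates $O(s^2)$ and with $n_{\mathcal D}=O(s^3)$ edges. Its directed paths from $o=(0,b_1)$ to $o'=(\tau_*,b_V)$ correspond bijectively to the paths of the network.

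We claim that the matrix $\int_\Gamma dx\,x^T$ is the same for all these directed paths $\Gamma$.

- The entry $\int\tau\,d\tau$ depends only on the endpoints.
- The block $\int d\zeta\,\zeta^T$ depends only on the endpoints, since $\zeta$ performs a walk in a tree.
- Along a route, $\int\zeta\,d\tau=c$. Adding the contributions of the vertex lines gives a telescoping sum, equal to $\tau_*b_V+(V-1)\mathbf 1$.
- The remaining entries $\int\tau\,d\zeta$ are then fixed by integration by parts.

For an edge $g$, let $g^-$ be its tail, $g^+$ its head and $\bar g$ its midpoint. The claim says that
$$\sum_{g\in\Gamma}(g^+-g^-)\,\bar g^{\,T}\quad\text{does not depend on }\Gamma.\tag{9}$$

**Step 2: the clouds.** We use the classical reduction of flows to transportation problems [15], in which each edge becomes a point that chooses one of its endpoints.

Let $D_0$ be a common denominator of the weights of $\mu_0$. Set
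$$\varrho=s^{-3},\qquad N=n_{\mathcal D}+D_0s^{11n_1+3},\qquad\omega=n_{\mathcal D}/N=O(s^{-11n_1}).$$
On the route of each arc, with label $\Lambda$, select one edge in each coordinate direction. Give these edges the unique displacement vectors $w_g$ such that
$$\sum_g(g^+-g^-)w_g^T=N\varrho^{-2}\Lambda M.$$
Set $w_g=0$ on all other edges. By the choice of $c_1$, we have $|w_g|=O(s^{-11})$.

The *network points* of the two clouds are the following.

- In $\mu$, we place the point $\varrho\xi$ for each vertex $\xi$ of $\mathcal D$, with multiplicity $\deg^+(\xi)-1_{\xi=o}+1_{\xi=o'}$.
- In $\nu$, we place the point $y_g=\varrho M^{-1}(\bar g+w_g)$ for each edge $g$, with multiplicity one.

Each cloud has $n_{\mathcal D}$ network points, of mass $1/N$ each. They lie within $O(1/s)$ of the origin.

Suppose that $y_g$ sends a fraction $\phi_g$ of its mass to $\varrho g^+$ and the rest to $\varrho g^-$. The marginal constraints say exactly that $\phi$ is a unit flow from $o$ to $o'$. Since $\mathcal D$ is acyclic, such flows are the convex combinations of directed paths.

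By (9) and the choice of the $w_g$, the flow along a path $P$ contributes $\Sigma_1+\Lambda_P$ to the cross second-moment matrix. Here $\Sigma_1=O(\omega)$ does not depend on $P$.

The remaining points are copies of the anchor. For each $a\in\operatorname{supp}\mu_0$, put mass $(1-\omega)\mu_0(a)$ at $a+u$ in $\mu$, and at $a+Ya+u'$ in $\nu$. These masses are multiples of $1/N$. Choose the vectors $u,u'=O(\omega)$ so that both clouds are centered. Then choose the matrix $Y=O(\omega)$ so that
$$(1-\omega)\big(\Sigma_0(I_d+Y)^T+uu'^T\big)+\Sigma_1=\Sigma_0.$$

Call a pair of points *allowed* if it consists of the two copies of one anchor point, or of a point $y_g$ and an endpoint of $g$. The couplings supported on allowed pairs have exactly $\mathcal Z$ as their set of cross second-moment matrices. Thus $\mathcal Z\subset P_\Pi$. The claims on size, running time, supports and second moments follow from the construction.

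**Step 3: every maximizer is close to $\Sigma_0$.** Let $\mathcal E_1$ be the term of (1) that belongs to $m_1$. We first show that the identity is the only $\pi\in\Pi(\mu_0,\mu_0)$ with $\mathcal E_1(\pi)=0$.

Suppose that $(x,y)$ and $(x',y)$ lie in the support of such a $\pi$. Insert these pairs in the non-degenerate slot, and insert arbitrary pairs of the support in the other slots. We find that $m_1(\dots,x-x',\dots)$ vanishes whenever its other arguments lie in $\operatorname{supp}\mu_0$. This set spans $\mathbb R^d$, so $x=x'$. By symmetry, $\pi$ is induced by a bijection. The weights are distinct, so this bijection is the identity.

Now let $\pi\in\Pi(\mu,\nu)$ maximize $Q(\Sigma^\pi)$. Restrict it to pairs of anchor copies, and move these copies back to $\operatorname{supp}\mu_0$. By adding mass at most $2\omega$, we complete the result to a coupling $\hat\pi\in\Pi(\mu_0,\mu_0)$. Then $\|\Sigma^{\hat\pi}-\Sigma^\pi\|_F=O(\omega)$.

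Every point of $\mathcal Z$ is within $s^{1-c_1}\le\omega$ of $\Sigma_0$. Hence $Q(\Sigma^\pi)\ge Q(\Sigma_0)-O(\omega)$, and (1) gives $\mathcal E(\hat\pi)=O(\omega)$.

Write $\hat\pi=\sum_j\vartheta_j\pi_j$ as a convex combination of the vertices of the fixed polytope $\Pi(\mu_0,\mu_0)$. The integrand of $\mathcal E_1$ is non-negative, so
$$\mathcal E(\hat\pi)\ge\vartheta_j^{n_1}\mathcal E_1(\pi_j).$$
Every vertex other than the identity therefore has weight $O(\omega^{1/n_1})=O(s^{-11})$. We conclude that
$$\|\Sigma^\pi-\Sigma_0\|_F=O(s^{-11}).$$

**Step 4: every maximizer uses only allowed pairs.** Put $M'=\nabla Q(\Sigma^\pi)$. By Step 3, $M'=M+O(s^{-11})$. By first-order optimality, $\pi$ maximizes $\int x^TM'y$ over all couplings.

Assign a potential to each point of the clouds:

- $\frac12a^TMa$ to both copies of an anchor point $a$;
- $\frac12\varrho^2|\xi|^2$ to the point $\varrho\xi$;
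- $\frac12\varrho^2(|\bar g|^2-\frac14)$ to the point $y_g$.

The *slack* of a pair $(x,y)$ is the sum of its two potentials minus $x^TM'y$. The coupling $\pi$ minimizes the total slack.

First set $M'=M$, and set $u,u',Y$ and all $w_g$ to zero. The slacks are then as follows.

- Two anchor points $a,a'$ have slack $\frac12(a-a')^TM(a-a')$.
- An anchor point $a$ and a network point have slack $\frac12a^TMa-O(1/s)$.
- The points $\varrho\xi$ and $y_g$ have slack $\frac12\varrho^2(|\xi-\bar g|^2-\frac14)$.

The midpoint of a grid edge is at squared distance $\frac14$ from its endpoints, and at least $\frac54$ from every other lattice point. For large $s$, allowed pairs thus have slack zero, and all other pairs have slack at least $\frac12s^{-6}$. Restoring the actual data changes each slack by $O(s^{-11})$.

Suppose that $\pi$ charges a pair that is not allowed. Let $\pi'$ be any coupling supported on allowed pairs. The difference $\pi-\pi'$ is a positive combination of simple alternating cycles, whose positive entries lie in $\operatorname{supp}\pi$ and whose negative entries lie in $\operatorname{supp}\pi'$. One of these cycles has the forbidden pair as a positive entry.

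Each cloud has $O(s^3)$ distinct points, so this cycle has length $O(s^3)$. Its signed total slack is at least
$$\tfrac12s^{-6}-O(s^3\cdot s^{-11})>0.$$
Subtracting a small multiple of the cycle from $\pi$ gives a coupling with smaller total slack, which is a contradiction. Hence $\pi$ uses only allowed pairs, and $\Sigma^\pi\in\mathcal Z$. $\square$
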